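# Using eigenvalue resonances for fixed-time linear sampled-data control under unknown constant delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which controllable and observable linear systems can be stabilized in fixed time when the output has an unknown constant delay $\tau\in[0,\tau_M]$. The controller is linear, possibly time-varying, and uses sampled measurements and a zero-order hold. Earlier fixed-time designs for unknown delays assume a nilpotent system matrix. We show that, for this class of controllers, the exact condition is a resonance: some combination of all the eigenvalues with positive integer coefficients must vanish. The resonance has an explicit order $\rho$, and no controller of the class settles before $\rho\tau_M$. For every non-pathological sampling period $d$, we construct a periodic static feedback with artificial delays that settles by $\max\{\rho,4\}\tau_M+O(d)$. The bound improves to $\rho\tau_M+O(d)$ if there is one input or one output, or if the system matrix is similar to its negative. Without resonance, the arithmetic of the spectrum decides whether the decay can be faster than exponential. When it can, a non-periodic controller achieves $\exp(-ct^2\log t)$, and this order is optimal for second-order systems with algebraic eigenvalues.

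**Key words:** Artificial delay; Unknown delay; Fixed-time stabilization; Sampled-data control; Static output feedback.

## 1 Introduction

Delayed feedback that is switched on and off periodically [5] can bring the state of a linear system exactly to zero. Zhou, Michiels and Chen [14] achieved this with smooth gains for a known input delay, and proved that the settling time is at least twice that delay. Zhang and Fridman [11] obtained static output feedback designs of this type. They treated sampled measurements and unknown constant measurement delays as two separate cases.

For an unknown constant delay, the fixed-time designs of which we are aware require a nilpotent matrix $A$. The settling-time bound in [11] is $3nh$ with $h\ge\tau_M$, where $n$ is the state dimension. In [13] (state feedback) and [12] (controllable and observable systems), $n$ is replaced by the nilpotency index. For other matrices, weaker properties are known. Time-invariant linear control has a bounded delay margin if there is a nonzero unstable pole [6]. Linear periodic control tolerates an arbitrarily large uncertain delay, but the result in [8] does not give finite-time convergence.

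In the present paper, we combine the two cases of [11] and find how far the nilpotency assumption and the settling time can be improved. We consider all linear controllers with sampled measurements and a zero-order hold. For controllable and observable systems, such a controller can achieve fixed-time stabilization if and only if
$$\sum_{\lambda\in\sigma(A)}k_\lambda\lambda=0\quad\text{for some positive integers }k_\lambda. \tag{1}$$
This includes all matrices with zero trace. The infimal settling time is an integer multiple of $\tau_M$, which we compute in all but one exceptional multi-input multi-output case. For a chain of $n\ge2$ integrators it is $2\tau_M$, compared with at least $3n\tau_M$ in [11]. For a plant with two poles of ratio $-k/l$, with $k,l$ coprime positive integers, it is $(k+l)\tau_M$.

The mechanism is as follows. Observing the free motion yields $e^{-A\tau}x_0$ instead of $x_0$. Sending stored data through the plant takes time $\tau$, and multiplies the data by entries of $e^{-A\tau}$ or by their primitives. The controller must build $e^{A\tau}$ as a polynomial in these functions, and the degree of that polynomial determines the settling time.

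Several ingredients have earlier sources. Using probing signals in a linear controller to evaluate polynomials in an unknown parameter is an idea of Miller [7]; see also [8]. Our pulse responses are closely related to exponential B-splines [10], and Lemma 3 is the Strang–Fix argument [9]. Cancelling an unknown shift by a reflection is the principle of the spin echo [4]. The scale $N^2\log N$ in Section 4 is familiar from polynomial estimates on exponential curves [2].

Section 2 proves the lower bound, and Section 3 constructs the controller. Section 4 treats systems that violate (1). Examples and conclusions follow in Sections 5 and 6.

**Notation.** $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\sigma(A)$ is the set of distinct eigenvalues of $A$. For $\lambda\in\sigma(A)$, $\nu(\lambda)$ is the size of the largest Jordan block. We put $\bar\nu(\lambda)=\nu(\lambda)$ if $\lambda\ne0$, and $\bar\nu(0)=\nu(0)+1$ if $0\in\sigma(A)$.

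## 2 A Lower Bound on the Settling Time

### 2.1 Digital Controllers and Resonance

Consider the system
$$\dot x(t)=Ax(t)+Bu(t),\quad x(0)=x_0,\qquad y(t)=\begin{cases}Cx(t-\tau),&t\ge\tau,\\0,&t<\tau,\end{cases} \tag{2}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The constant $\tau\in[0,\tau_M]$ is unknown, and $\tau_M>0$ is known.

Let $d>0$ and $t_k=kd$. A *digital controller* is a law
$$u(t)=u_k=\sum_{i=0}^{k}K_i(k)\,y(t_{k-i}),\qquad t\in[t_k,t_{k+1}), \tag{3}$$
with arbitrary real gains independent of $\tau$. Every linear discrete-time observer or predictor scheme started at rest has this form. We call $T$ a *settling-time bound* if $x(t)=0$ for all $t\ge T$, all $x_0$ and all $\tau\in[0,\tau_M]$. Lyapunov stability then follows from linearity.

**Definition 1.** The matrix $A$ is *resonant* if (1) holds. For $\lambda\in\sigma(A)$, let $q(\lambda)$ be the least length $q\ge0$ of a list of eigenvalues $\mu_1,\dots,\mu_q$, repetitions allowed, such that
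$$\lambda+\mu_1+\dots+\mu_q=0,\qquad \sum_{i=1}^q(\bar\nu(\mu_i)-1)\ge\nu(\lambda)-1. \tag{4}$$
Put $q(\lambda)=\infty$ if there is no such list. The *resonance order* is $\rho=1+\max_\lambda q(\lambda)$.

If $A$ is diagonalizable, the inequality in (4) is automatic. Then $\rho$ is the least number such that every eigenvalue belongs to a zero-sum list of at most $\rho$ eigenvalues.

We call the functions
$$\tau^re^{-\lambda\tau},\qquad\lambda\in\sigma(A),\quad0\le r<\bar\nu(\lambda),$$
*basic*. Let $\mathcal E_q$ be the complex span of all products of at most $q$ basic functions, including the empty product $1$. Set $\mathcal E_{-1}=\{0\}$.

**Lemma 1.** (a) All entries of $e^{A\tau}$ belong to $\mathcal E_q$ if and only if $q\ge\rho-1$.

(b) The following are equivalent: $\rho<\infty$; every eigenvalue belongs to a zero-sum list of eigenvalues; $A$ is resonant.

**Proof.** (a) The entries of $e^{A\tau}$ span the same space as the functions $\tau^re^{\lambda\tau}$ with $\lambda\in\sigma(A)$ and $r<\nu(\lambda)$. Products of basic functions have the form $\tau^re^{s\tau}$, and distinct functions of this form are linearly independent on every interval. Hence $\tau^re^{\lambda\tau}\in\mathcal E_q$ exactly when it is itself a product of at most $q$ basic functions. By (4), this holds for all $r<\nu(\lambda)$ exactly when $q\ge q(\lambda)$.

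(b) The first property implies the second. Adding the zero-sum lists of all the eigenvalues gives (1). Finally, given (1), list each eigenvalue $\mu$ exactly $2k_\mu$ times and remove one copy of $\lambda$. The remaining list still contains $\lambda$, so it satisfies (4). ∎

### 2.2 Necessity of Resonance

The next lemma shows that the degree in the basic functions grows by at most one per delay interval.

**Lemma 2.** Let $I=(\tau_*,\tau^*)\subset(0,\tau_M)$, with $\tau_*>0$, contain no multiple of $d$. For every digital controller and every $t\ge0$,
$$x(t)=\big(e^{At}+P_t(\tau)e^{-A\tau}\big)x_0,\qquad\tau\in I, \tag{5}$$
where the entries of $P_t$ belong to $\mathcal E_{\lfloor t/\tau_*\rfloor-1}$.

**Proof.** For $t_k<\tau$ we have $y(t_k)=0$. For $t_k>\tau$,
$$y(t_k)=Ce^{At_k}e^{-A\tau}x_0+\sum_{l:\;t_l<t_k-\tau}g_{k-l}(\tau)u_l,\qquad g_j(\tau)=\int_{\max\{0,\,t_{j-1}-\tau\}}^{t_j-\tau}Ce^{As}B\,ds.$$
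As $\tau$ varies in $I$, neither the summation range nor the branch of the maximum changes. Integrating the functions $s^re^{\lambda s}$ shows that the entries of $g_j$ belong to $\mathcal E_1$.

We claim that $y(t_k)$ and $u_k$ are obtained by multiplying $e^{-A\tau}x_0$ by matrices with entries in $\mathcal E_{\lfloor t_k/\tau_*\rfloor-1}$. This is trivial for $t_k<\tau$. For $t_k>\tau$, the coefficient $Ce^{At_k}$ has entries in $\mathcal E_0$, and $\lfloor t_k/\tau_*\rfloor\ge1$. Each $l$ in the sum satisfies $\lfloor t_l/\tau_*\rfloor\le\lfloor t_k/\tau_*\rfloor-1$. Since $\mathcal E_1\mathcal E_{q-1}\subset\mathcal E_q$, induction proves the claim for $y(t_k)$, and (3) then proves it for $u_k$.

Finally, $x(t)-e^{At}x_0$ is a combination of the $u_k$ with $t_k<t$, with coefficients independent of $\tau$. ∎

**Theorem 1.** Consider system (2) under any digital controller, with any $d>0$.

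(a) Every settling-time bound satisfies $T\ge\rho\tau_M$.

(b) If $A$ is not resonant, there are at most countably many $\tau\in[0,\tau_M]$ for which all solutions vanish in finite time.

**Proof.** (a) Take $I=(\tau_*,\tau_M)$ with $\tau_*$ close to $\tau_M$. By (5), $e^{A\tau}=-e^{-AT}P_T(\tau)$ on $I$. Lemma 1(a) gives $\lfloor T/\tau_*\rfloor\ge\rho$. Now let $\tau_*\to\tau_M$.

(b) Suppose that all solutions vanish in finite time for a given $\tau$. By taking a basis of initial states, we find one integer $T$ with $x(T)=0$ for all $x_0$. For fixed $I$ and $T$, the entire matrix function $e^{AT}e^{A\tau}+P_T(\tau)$ is not identically zero, by Lemma 1. It therefore has finitely many zeros in $I$. Countably many intervals $I$ cover $(0,\tau_M)$ apart from the multiples of $d$. ∎

**Remark 1.** The proof of (a) uses only delays arbitrarily close to $\tau_M$. The bound therefore persists if $\tau$ is known to lie in $[\tau_M-\varepsilon,\tau_M]$, however small $\varepsilon>0$ is.

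**Remark 2.** The hold is essential. Theorem 1 does not cover gains that vary between sampling instants, such as those in [11,12]. For example, $\dot x=x+u$ with $C=1$ is not resonant. Once $\xi=e^{-\tau}x_0$ has been measured, however, the input $u=e^{-t}\xi$ produces, after a further time $\tau_M$, an output $\gamma e^{t}-\frac12e^{-t}x_0$ with $\gamma$ constant. Two samples then determine $x_0$.

## 3 Fixed-Time Static Output Feedback for Resonant Systems

The construction uses two assumptions.

**Assumption 1.** $(A,B)$ is controllable and $(A,C)$ is observable.

**Assumption 2.** The period $d$ is non-pathological: $e^{\lambda d}\ne e^{\mu d}$ for distinct $\lambda,\mu\in\sigma(A)$.

Assumption 2 holds for all $d>0$ outside a discrete set, and in particular for all small $d$. Since $\sigma(A)$ is closed under conjugation, it also implies that $e^{\lambda d}=1$ only for $\lambda=0$.

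Put $F=e^{Ad}$ and $\Gamma=\int_0^de^{As}B\,ds$. Under these assumptions, $(F,\Gamma)$ is controllable and $(F,C)$ is observable [1, Chapter 3]. Thus an input lasting $n$ steps can add any chosen vector to the state, and this input depends linearly on the vector.

### 3.1 Probing Pulses

Define the real polynomial
$$\chi(z)=\prod_{\mu\in\sigma(A)}(1-e^{\mu d}z)^{\nu(\mu)}=\sum_{i=0}^n\chi_iz^i .$$
A *pulse* of amplitude $w\in\mathbb R^m$ launched at $t_k$ adds $\chi_iw$ to $u_{k+i}$ for $i=0,\dots,n$. Since $\sum_i\chi_iF^{n-i}=0$, its contribution to the state vanishes from $t_{k+n+1}$ on.

Its contribution to $y(t)$ is $\beta(t-t_k-\tau)w$, where the matrix function $\beta$ is continuous and vanishes outside $(0,(n+1)d)$. With $G(s)=C(sI-A)^{-1}B$, the Laplace transform of $\beta$ is
$$\hat\beta(s)=\frac{G(s)}{s}\,(1-e^{-sd})\,\chi(e^{-sd}). \tag{6}$$
Let $J=\lceil\tau_M/d\rceil+n$. The support of $\beta$ gives the following property.

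**(S)** For each $\tau\in[0,\tau_M]$, the integers $j$ with $\beta(jd-\tau)\ne0$ lie in $\{1,\dots,J\}$ and differ from one another by at most $n$.

Let $\mathcal S$ be the space of real sequences on $\mathbb Z$ that solve the linear recurrence with characteristic polynomial $\prod_\lambda(z-e^{\lambda d})^{\bar\nu(\lambda)}$. It is shift-invariant and has dimension at most $n+1$. We call a real function $f$ *reproducible* if there are $c\in\mathcal S$, $a\in\mathbb R^p$ and $b\in\mathbb R^m$ with
$$f(\tau)=\sum_jc(-j)\,a^{\mathrm T}\beta(jd-\tau)\,b. \tag{7}$$

**Lemma 3.** Under Assumptions 1–2, the real and imaginary parts of every basic function are reproducible.

**Proof.** Fix $\lambda\in\sigma(A)$. By Assumption 1, the least common denominator of the entries of $G$ is the minimal polynomial of $A$. Hence some entry $a^{\mathrm T}Gb$ has a pole of order $\nu(\lambda)$ at $\lambda$. Put $\gamma=a^{\mathrm T}\beta b$ and $s_l=\lambda+2\pi\mathrm il/d$ for $l\in\mathbb Z$.

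By Assumption 2, the function $(1-e^{-sd})\chi(e^{-sd})$ has a zero of order exactly $\bar\nu(\lambda)$ at each $s_l$. The function $a^{\mathrm T}G(s)b/s$ has a pole of that order at $s_0$ and is regular at the other $s_l$. By (6), $\hat\gamma(\lambda)\ne0$, while $\hat\gamma$ vanishes to order at least $\bar\nu(\lambda)$ at $s_l$ for $l\ne0$.

For a polynomial $Q$ of degree less than $\bar\nu(\lambda)$, consider
$$\theta\mapsto\sum_jQ(jd-\theta)e^{-\lambda(jd-\theta)}\gamma(jd-\theta).$$
This function is continuous and $d$-periodic. Its Fourier coefficients are $d^{-1}\int Q(t)e^{-s_lt}\gamma(t)\,dt$, and they vanish for $l\ne0$. It is therefore constant. Taking $Q=R(\cdot+\tau)$ and $\theta=\tau$, with $\deg R<\bar\nu(\lambda)$, gives
$$\sum_jR(jd)e^{-\lambda jd}\gamma(jd-\tau)=e^{-\lambda\tau}\,\frac1d\int R(t+\tau)e^{-\lambda t}\gamma(t)\,dt .$$
The last integral is a polynomial in $\tau$ of the same degree as $R$, because $\hat\gamma(\lambda)\ne0$. We can thus choose $R$ so that the right-hand side equals $\tau^re^{-\lambda\tau}$, for any $r<\bar\nu(\lambda)$. Taking real and imaginary parts gives (7). ∎

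### 3.2 Parallel Multiplication by Functions of the Delay

To approach the lower bound, several numbers must pass through the plant at the same time. We place them on different carriers. For $f$ as in (7) and $\varepsilon>0$, define
$$f(\tau;\varepsilon)=\sum_j\varepsilon^{-j}c(-j)\,a^{\mathrm T}\beta(jd-\tau)\,b .$$
Positive numbers $\varepsilon_1,\dots,\varepsilon_L$ are *separated* if, with $\varepsilon_0=1$, the $L+1$ sets $\{\varepsilon_ie^{\lambda d}:\lambda\in\sigma(A)\}$ are pairwise disjoint.

A *round* is a block of
$$H=J+(L+1)(n+1)$$
sampling intervals, starting at some $t_{k_0}$. Suppose that the controller has stored real numbers $v_1,\dots,v_L$ before the round. Let $f_1,\dots,f_L$ be reproducible with data $(c_i,a_i,b_i)$, and let $\varepsilon_1,\dots,\varepsilon_L$ be separated. At each $t_{k_0+k}$ with $0\le k<H$, the controller launches a pulse of amplitude $\sum_i\varepsilon_i^kc_i(k)b_iv_i$.

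**Lemma 4.** Let Assumptions 1–2 hold. Suppose that, from $t_{k_0+n}$ to the end of the round, the state is the sum of a free motion $e^{At}z$ and the responses to pulses of this or earlier rounds. Then $e^{-A\tau}z$ and the numbers $f_i(\tau;\varepsilon_i)v_i$ are given by linear functions, independent of $\tau$, of the samples $y(t_{k_0+k})$, $J\le k<H$.

**Proof.** For $J\le k<H$ we have $t_{k_0+k}-\tau\ge t_{k_0+n}$. By (S), only pulses of the current round affect the sample. Hence
$$y(t_{k_0+k})=CF^{k_0+k}e^{-A\tau}z+\sum_{i=1}^Lv_i\sum_{j=1}^J\varepsilon_i^{k-j}c_i(k-j)\,\beta(jd-\tau)b_i. \tag{8}$$
Regard the right-hand side as a sequence indexed by $k\in\mathbb Z$. The entries of its first term lie in $\mathcal S$, and those of the term with index $i$ lie in $\varepsilon_i^k\mathcal S$.

By separation, the sum of these $L+1$ spaces is direct. This sum is the solution space of a recurrence of order at most $(L+1)(n+1)$ with nonzero characteristic roots. The available samples therefore determine each term linearly, for all $k\in\mathbb Z$.

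The first term determines $e^{-A\tau}z$ by observability. The term with index $i$, evaluated at $k=0$ and multiplied by $a_i^{\mathrm T}$, is $f_i(\tau;\varepsilon_i)v_i$. ∎

A carrier distorts the multiplier $f(\tau)$. The distortion can be removed after two or more rounds, using a number of carriers that does not depend on $d$ or $\tau_M$.

**Lemma 5.** Let $f_1,\dots,f_q$ be reproducible, with $q\ge2$, and put
$$\Psi(\tau;\varepsilon)=f_1(\tau;\varepsilon)\cdots f_{q-1}(\tau;\varepsilon)\,f_q(\tau;\varepsilon^{1-q}).$$
For any $2n(q-1)+1$ distinct positive numbers $\varepsilon_i$, there are real weights $\omega_i$ such that
$$f_1(\tau)\cdots f_q(\tau)=\sum_i\omega_i\Psi(\tau;\varepsilon_i),\qquad\tau\in[0,\tau_M].$$

**Proof.** Expand the product. The term with summation indices $j_1,\dots,j_q$ contains $\varepsilon$ to the power $\sum_{l<q}(j_q-j_l)$. By (S), this power has modulus at most $n(q-1)$ whenever the term is nonzero. So $\varepsilon^{n(q-1)}\Psi(\tau;\varepsilon)$ is a polynomial in $\varepsilon$ of degree at most $2n(q-1)$. Lagrange interpolation gives its value at $\varepsilon=1$, with weights independent of $\tau$. ∎

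### 3.3 Controller Design

Call an eigenvalue $\lambda$ *mirrored* if its Jordan blocks can be matched with distinct Jordan blocks of $-\lambda$ that are at least as large. A zero eigenvalue is always mirrored. Define
$$\bar\rho=\begin{cases}\max\{\rho,4\},&\text{if some non-mirrored }\lambda\text{ has }q(\lambda)=1,\\ \rho,&\text{otherwise.}\end{cases} \tag{9}$$
If $q(\lambda)=1$ and $\lambda$ has only one Jordan block, then (4) shows that $\lambda$ is mirrored. Hence $\bar\rho=\rho$ whenever Assumption 1 holds with $m=1$ or $p=1$. The equality also holds if $A$ is similar to $-A$, or if $\rho\ge4$.

Let $\Pi$ be the real spectral projector associated with the non-mirrored eigenvalues. There are real matrices $\Theta$ and $\Theta^-$ such that
$$A\Theta=-\Theta A,\qquad\Theta^-\Theta=I-\Pi. \tag{10}$$
To construct $\Theta$, take a Jordan chain $\zeta_1,\zeta_2,\dots$ of a mirrored $\lambda$, starting with the eigenvector. Let $\zeta'_1,\zeta'_2,\dots$ be the matched chain of $-\lambda$, and put $\Theta\zeta_i=(-1)^i\zeta'_i$. Use real chains for real eigenvalues and conjugate choices for conjugate ones. Put $\Theta=0$ on the range of $\Pi$. Then $\Theta$ is real, anticommutes with $A$, and is injective on $\ker\Pi$, which gives (10).

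**Theorem 2.** Consider system (2) under Assumptions 1–2, with $A$ resonant. There is a constant $c_A$, depending only on $A$, and a digital controller with settling-time bound
$$T\le\bar\rho\,\tau_M+c_Ad.$$
Its gains are $T$-periodic, its artificial delays are shorter than $T$, and $u(t)=0$ for $t\ge T$. If bounded disturbances $w_1$ and $w_2$ are added to $u$ and $y$, then
$$|x(t)|\le\alpha\,(\sup|w_1|+\sup|w_2|),\qquad t\ge T, \tag{11}$$
with $\alpha$ independent of $x_0$ and $\tau$.

**Proof.** Put $\xi=e^{-A\tau}x_0$. By (10),
$$x_0=\Theta^-(\Theta x_0)+\Pi e^{A\tau}\xi. \tag{12}$$
The controller computes the two terms in parallel during rounds $0,1,\dots,\bar\rho-1$, where round $l$ starts at $t_{lH}$.

*Preparation.* A non-mirrored $\lambda$ is nonzero, so $q(\lambda)\ge1$. If $q(\lambda)\ge2$, choose a shortest list satisfying (4). If $q(\lambda)=1$, choose the list $-\lambda,\lambda,-\lambda$, which also satisfies (4). In both cases the length $q$ of the list obeys $2\le q\le\bar\rho-1$. Each function $\tau^re^{\lambda\tau}$ with $r<\nu(\lambda)$ is then a product of exactly $q$ basic functions.

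Expand these products into real and imaginary parts. Every entry of $\Pi e^{A\tau}\xi$ becomes a fixed real combination of terms
$$f_1(\tau)\cdots f_q(\tau)\,\xi_j,\qquad2\le q\le\bar\rho-1, \tag{13}$$
where $\xi_j$ is an entry of $\xi$. The factors $f_l$ are reproducible by Lemma 3.

Assign $2n(q-1)+1$ registers to each term (13). The total number $L$ of registers depends only on $A$. Each register has its own parameter $\varepsilon>0$. It uses the carrier $\varepsilon$ in rounds $1,\dots,q-1$ and the carrier $\varepsilon^{1-q}$ in round $q$, and it is idle afterwards. Choose the parameters one at a time so that the carriers in every round are separated. Each choice excludes only finitely many values.

*Round 0.* Apply zero input. Lemma 4 with $z=x_0$ gives $\xi$. Load each register with the entry $\xi_j$ of its term. If $A=0$, then $\bar\rho=1$ and $\xi=x_0$, and we go directly to the steering step with $z=x_0$.

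*The first term in (12).* During the first $n$ steps of round 1, superimpose an input that adds $e^{At_{H+n}}\Theta\xi$ to the state at $t_{H+n}$. From then on, the free motion is $e^{At}z$ with $z=x_0+\Theta\xi$. At the end of round 1, Lemma 4 and (10) give
$$e^{-A\tau}z=\xi+\Theta e^{A\tau}\xi=\xi+\Theta x_0 .$$
Subtracting $\xi$ yields $\Theta x_0$.

*The second term in (12).* In round $l\le q$, use Lemma 4 to multiply each register of a term (13) by its carrier version of $f_l$. After round $q$, the register with parameter $\varepsilon$ contains $\Psi(\tau;\varepsilon)\xi_j$. Lemma 5 recovers (13), and hence $\Pi e^{A\tau}\xi$.

*Steering.* At $t_{\bar\rho H}$, the controller knows $x_0$ by (12), and so it knows $z$. Put $T=(\bar\rho H+n)d$. In the next $n$ steps, superimpose an input that adds $-e^{AT}z$ to the state at time $T$. The last pulse was launched no later than $t_{\bar\rho H-1}$, so all pulse responses have ended by $T$. Thus $x(T)=0$. Since $Hd\le\tau_M+(L+2)(n+1)d$, we may take
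$$c_A=\bar\rho(L+2)(n+1)+n. \tag{14}$$

*Periodic repetition.* Repeat the procedure with period $T$. Every input is a linear function of earlier samples of the same period, so the controller has the form (3). Every sample used refers to a state within that period. Consequently, $x(T)=0$ gives $x(t)=0$ and $u(t)=0$ for all $t\ge T$.

In the presence of disturbances, linearity shows that the state at the end of a period depends only on the disturbances during that period. All coefficients are bounded uniformly in $\tau\in[0,\tau_M]$, and (11) follows. ∎

Let $T^*$ be the infimum of the settling-time bounds over all $d>0$ and all digital controllers. Theorems 1 and 2 give the main conclusion.

**Corollary 1.** Under Assumption 1, $T^*<\infty$ if and only if $A$ is resonant. In that case
$$\rho\tau_M\le T^*\le\max\{\rho,4\}\,\tau_M .$$
Moreover, $T^*=\rho\tau_M$ if $m=1$, or $p=1$, or $A$ is similar to $-A$, or $\rho\ge4$.

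**Corollary 2.** Under Assumptions 1–2, let $A\ne0$ be similar to $-A$. Then $T^*=2\tau_M$, and the controller of Theorem 2 settles by $2\tau_M+(5n+4)d$.

**Proof.** Every eigenvalue is mirrored. Hence $\rho=\bar\rho=2$ and $L=0$ in (14). ∎

**Remark 3.** Corollary 2 covers nonzero nilpotent matrices, nonzero Hamiltonian matrices, and undamped systems $\ddot\zeta=-\mathcal K\zeta+\bar Bu$. The gains and the constant $\alpha$ may be very large for small $d$, and we make no claim about noise attenuation.

## 4 Decay Rates without Resonance

Fix $d$. For a digital controller, define the worst-case response
$$E(t)=\sup\{|x(t)|:\ |x_0|\le1,\ \tau\in[0,\tau_M]\}.$$
Let $\delta$ be the dimension of the rational span of $\sigma(A)$, increased by one if $A$ is singular or not diagonalizable. A non-resonant matrix has a nonzero eigenvalue, so $\delta\ge1$.

**Theorem 3.** Consider system (2) with $A$ not resonant. There are constants $c_1,c_2>0$, depending only on the system, $d$ and $\tau_M$, such that the following bounds hold for all large $t$.

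(a) If $\delta=1$, every digital controller satisfies $E(t)\ge e^{-c_1t}$.

(b) If $\delta\ge2$ and the eigenvalues are algebraic numbers, every digital controller satisfies $E(t)\ge\exp(-c_1t^\delta\log t)$.

(c) If $\delta\ge2$ and Assumptions 1–2 hold, some digital controller satisfies $E(t)\le\exp(-c_2t^2\log t)$.

The controller constructed for (c) is not periodic, and no bound on its gains is asserted.

**Proof.** *Parts (a) and (b).* By Lemma 1(b), some eigenvalue $\lambda$ belongs to no zero-sum list. Let $v$ be a corresponding unit eigenvector. Fix $I$ as in Lemma 2 and put $N=\lfloor t/\tau_*\rfloor$. Applying (5) to the complex initial state $v$ gives
$$f(\tau):=e^{-\lambda t}v^*x(t)\in1+e^{-\lambda\tau}\mathcal E_{N-1},\qquad E(t)\ge e^{t\operatorname{Re}\lambda}\sup_I|f| .$$

Thus $f-1$ is a combination of functions $\tau^re^{-s\tau}$, where $s\ne0$ is a sum of at most $N$ eigenvalues. Here $r\le nN$, and $r=0$ if $A$ is nonsingular and diagonalizable. The eigenvalues generate a free abelian group whose rank is the dimension of their rational span. We can therefore list the exponents, repeating each once for every possible power $r$, as $s_1,\dots,s_M$ with
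$$M=O(N^\delta),\qquad 0<|s_i|\le N|A|.$$

Fix $\eta_0>0$ smaller than both $1/|A|$ and the length of $I$, and put $\eta=\eta_0/(M+N)$. Let $S$ denote the shift $\tau\mapsto\tau+\eta$. The operator $\prod_i(S-e^{-s_i\eta})$ annihilates $f-1$, and it can be evaluated using only points of $I$. Since $|s_i|\eta\le1$,
$$\prod_i|1-e^{-s_i\eta}|\le4^M\sup_I|f| .$$
Using $|1-e^{-w}|\ge|w|/4$ for $|w|\le1$, we obtain
$$\sup_I|f|\ge\prod_{i=1}^M\frac{|s_i|\eta}{16}. \tag{15}$$

If $\delta=1$, the eigenvalues generate a group $\omega\mathbb Z$. Put $k_*=\max_{\mu\in\sigma(A)}|\mu/\omega|$. We may take as the list all numbers $k\omega$ with $0<|k|\le k_*N$. The right-hand side of (15) is then
$$((k_*N)!)^2\,(|\omega|\eta/16)^{2k_*N}\ge e^{-O(N)},$$
which proves (a).

Suppose now that the eigenvalues are algebraic. A fixed integer multiple of each $s_i$ is a nonzero algebraic integer in a fixed number field, and all its conjugates are $O(N)$. Its field norm has modulus at least one, so $|s_i|\ge N^{-O(1)}$. Then (15) is at least $\exp(-O(N^\delta\log N))$, which proves (b).

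*Part (c).* For a large integer $N$, we first approximate $e^{A\tau}$ by a polynomial in two basic functions $\phi$ and $\psi$. Choose $M=N^2$ interpolation nodes as follows.

- If two eigenvalues $\lambda,\mu$ are rationally independent, let $\phi=e^{-\lambda\tau}$ and $\psi=e^{-\mu\tau}$. The nodes are $-i\lambda-j\mu$ with $0\le i,j<N$.
- Otherwise, some eigenvalue $\mu$ has $\bar\nu(\mu)\ge2$. Let $\lambda=\mu$ if $\mu\ne0$, and let $\lambda$ be any nonzero eigenvalue if $\mu=0$. Put $\phi=e^{-\lambda\tau}$ and $\psi=\tau e^{-\mu\tau}$. The nodes are $-i\lambda$ with $N\le i<2N$, each of multiplicity $N$.

Let $\Lambda_\tau$ be the Hermite interpolation polynomial of $s\mapsto e^{s\tau}$ at these nodes, and let $\Omega$ be the monic node polynomial. Each interpolated value or derivative is a monomial in $\phi$ and $\psi$. Hence
$$\Lambda_\tau(A)=\sum_{0\le i,j<2N}P_{ij}\,\phi(\tau)^i\psi(\tau)^j \tag{16}$$
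with constant complex matrices $P_{ij}$.

All nodes have modulus at most $2N|A|$. For large $N$, Hermite's remainder formula gives
$$e^{A\tau}-\Lambda_\tau(A)=\frac{\Omega(A)}{2\pi\mathrm i}\oint_{|s|=M}\frac{e^{s\tau}}{\Omega(s)}(sI-A)^{-1}ds .$$
We have $|\Omega(A)|\le(3N|A|)^M$. On the contour, $|\Omega(s)|\ge(M/2)^M$ and $|(sI-A)^{-1}|\le2/M$. Therefore
$$|e^{A\tau}-\Lambda_\tau(A)|\le2\big(6|A|e^{\tau_M}/N\big)^{N^2}. \tag{17}$$

Next, define a control *epoch* of index $N$. Measure time from the start of the epoch, and let $x_0$ be the state at that instant. Round 0 gives $\xi=e^{-A\tau}x_0$. In later rounds we keep $z=x_0$, so the first term of (8) is known and can be subtracted. Separation is then unnecessary, and a round with $L=1$ and $\varepsilon_1=1$ multiplies a stored real number by any reproducible function. Multiplying a complex $n$-vector by $\phi$ or $\psi$ thus takes at most $4n$ rounds.

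Compute the vectors $\phi^i\xi$ for $i<2N$, and then apply Horner's rule in $\psi$ to (16). This yields $\hat x_0=\operatorname{Re}\Lambda_\tau(A)\xi$ in $O(N)$ rounds. Finish with the steering step of Theorem 2, using $\hat x_0$ in place of $z$. The epoch lasts $T_N=O(N)$. By (17), for large $N$,
$$|x(T_N)|=|e^{AT_N}(x_0-\hat x_0)|\le\exp\big(-\tfrac13N^2\log N\big)|x_0|. \tag{18}$$

We may multiply all pulse amplitudes by a small constant and divide the decoded values by the same constant. Choose it so that the pulses contribute at most $|x_0|$ to the state, for every $\tau$. Then $|x(t)|\le e^{O(N)}|x_0|$ throughout the epoch.

Finally, run successive epochs with indices $N_0,2N_0,4N_0,\dots$, where $N_0$ is large. If $t$ lies in the epoch of index $N\ge2N_0$, then $t=O(N)$. Applying (18) to the preceding epochs gives
$$E(t)\le\exp\big(O(N)-\tfrac1{12}N^2\log(N/2)\big),$$
which proves (c). ∎

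For $n=2$ we always have $\delta\le2$. Thus (b) and (c) match, up to the constants, for second-order systems with algebraic eigenvalues.

## 5 Examples

### 5.1 Chains of Integrators

For $n\ge2$ integrators with only the position measured, every $d>0$ is non-pathological. Corollary 2 gives the settling-time bound $2\tau_M+(5n+4)d$, and no digital controller settles before $2\tau_M$. The bounds in [11,12] are at least $3n\tau_M$ for this plant.

### 5.2 Second-Order Plants

Consider a minimal realization of $G(s)=1/((s-1)(s-\lambda))$. Corollary 1 and Theorem 3 give the following limits for digital controllers. The last three rows refer to any fixed $d$.

| $\lambda$ | Best possible behavior |
|---|---|
| $-1$ (inverted pendulum) | $T^*=2\tau_M$ |
| $-2$ | $T^*=3\tau_M$ |
| $-1.01$ | $T^*=201\tau_M$ |
| $-k/l$, with $k,l$ coprime positive integers | $T^*=(k+l)\tau_M$ |
| $\pm\sqrt2$ | optimal decay $\exp(-\Theta(t^2\log t))$ |
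| $0$ or $1$ | optimal decay $\exp(-\Theta(t^2\log t))$ |
| $2$ | no decay faster than exponential |

For the inverted pendulum, the design can be checked directly in modal coordinates. Round 0 gives
$$\xi=\big(e^{-\tau}x_1(0),\ e^{\tau}x_2(0)\big).$$
The controller adds the free motion with initial value $(\xi_2,\xi_1)$. Round 1 then returns
$$\xi+(e^{-\tau}\xi_2,\ e^{\tau}\xi_1)=\xi+\big(x_2(0),\ x_1(0)\big),$$
from which the initial state is read off without identifying $\tau$.

### 5.3 Spacecraft Rendezvous

The Clohessy–Wiltshire model in [11], with position measurements and orbital rate $\omega_{\mathrm o}$, has $n=6$. Its matrix has one Jordan block of size two at zero, and semisimple double eigenvalues $\pm\mathrm i\omega_{\mathrm o}$. It is not nilpotent, so the unknown-delay results of [11–13] do not apply. It is, however, similar to its negative.

For any $\tau_M$ and any $d$ that is not a multiple of $\pi/\omega_{\mathrm o}$, Corollary 2 gives exact rendezvous by $2\tau_M+34d$. The coefficient $2$ cannot be reduced by any digital controller.

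## 6 Conclusion

For controllable and observable plants under linear zero-order-hold control, fixed-time stabilization with an unknown constant delay is possible exactly under the resonance condition (1). Apart from one exceptional case, the infimal settling time is the resonance order multiplied by the delay bound.

Two gaps remain. When $\bar\rho>\rho$, we know only that $T^*$ lies between $\rho\tau_M$ and $4\tau_M$. For non-resonant systems with $\delta\ge3$ and algebraic eigenvalues, the best decay exponent is located only between the orders $t^2\log t$ and $t^\delta\log t$. The lower bounds rely on linearity and do not address nonlinear controllers. General background on the delay systems considered here can be found in [3].
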